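\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Nc}{N_{\mathrm{c}}}
\newcommand{\Nu}{N_{\mathrm{u}}}
\newcommand{\tc}{t_{\mathrm{c}}}
\newcommand{\tu}{t_{\mathrm{u}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\title{Coded Caching With Heterogeneous User Profiles:\\ A Factor of $9/4$ for Arbitrary Cache Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coded caching in the model of Wang and Peleato. There are $K$ users in $G\ge 2$ equal groups, and each user requests either one of $\Nc\ge K$ common files or one of $\Nu\ge K/G$ files specific to its group. Brunero and Elia determined the worst-case load within a factor of $2$ under uncoded placement. We derive a converse that holds for every placement, coded or not. It shows that, for every cache size, the better of two schemes of Wang and Peleato is within a factor of $9/4$ of the optimal worst-case load. The worst case is taken over all demands; if $\Nu\ge (K/G)^2$, demands with distinct files suffice. To our knowledge, the best published guarantee for unrestricted placement was a factor of $8$, on part of the memory range. We also show that the factor of $2$ remains valid for placements that code within files but not across files.
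\end{abstract}

\section{Introduction}

On-demand content makes up a large share of network traffic, and this traffic is concentrated in a few peak hours. Storage near the users is cheap and can be filled when the network is quiet. It is therefore natural to ask how much peak traffic a given amount of storage can remove.

Maddah-Ali and Niesen (MAN) showed in~\cite{MAN} that a suitable \emph{placement phase} lets each transmission of the \emph{delivery phase} serve many users at once. With at least as many files as users, their scheme is optimal among those that cache plain bits~\cite{WTP,YMA18}. Caching coded data can be strictly better~\cite{MAN}, and converses that allow it are harder to obtain. For a library shared by all users, the work in~\cite{YMA19} determined the unrestricted tradeoff within a factor of $2.00884$.

\subsection{Coded Caching With Heterogeneous User Profiles}

Several works let different users care about different files. The studies in~\cite{CW,BEselfish} showed that a user may have reason to cache files that it never requests, and~\cite{Loc} considered content tied to the location of the user.

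Wang and Peleato~\cite{WP} introduced a model with groups of users, files common to all groups, and files unique to one group, and they proposed three schemes for it. The work in~\cite{Zhang} compared these schemes with a cut-set bound, which holds for any placement, and obtained a gap of $8$ on a limited memory range. Brunero and Elia~\cite{BE} then proved a gap of $2$ for all cache sizes, but only under uncoded placement. Their proof divides the cached bits between common and unique files, which has no direct meaning once files are mixed in the caches.

\subsection{Main Contribution}

We remove the restriction on the placement, at the cost of changing the factor from $2$ to $9/4$. The converse works with \emph{teams} that contain one user from each group. The entropy of the caches of a team given the common files takes the place of the memory split. We bound separately what a team must decode, under a request that mixes common and unique files, and what remains unknown to it in the broadcast. The two bounds add.

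The first bound uses the genie-aided argument of~\cite{YMA19,WBW}. The second adapts the sliding-window demands behind~\cite[Theorem~4]{YMA19}, with a random rounding that removes divisibility conditions. Taking equally many users from each group and sharing out the common files among the groups is an idea from~\cite{Zhang}.

\subsection{Paper Outline}

Section~\ref{sec:model} gives the model and the known tools, and Section~\ref{sec:main} states the results. Section~\ref{sec:conv} proves the converse bounds, Section~\ref{sec:gap} proves the factor of $9/4$, and Section~\ref{sec:end} concludes.

\subsection{Notation}

We write $[a:b]=\{a,\dots,b\}$, $[n]=[1:n]$ and $Y_{[n]}=(Y_1,\dots,Y_n)$, with $Y_{[0]}$ empty. Entropies are measured in units of one file.

\section{System Model and Related Results}\label{sec:model}

A server is connected to $K$ users by an error-free broadcast link. The users form $G\ge2$ groups of $L=K/G$ users each. The library holds $\Nc$ common files and $\Nu$ unique files per group, so $N=\Nc+G\Nu$. The files are independent and uniform on $B$ bits. As in~\cite{BE}, we assume throughout that
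\begin{equation}
 \Nc\ge K,\qquad \Nu\ge L .
\end{equation}

User $k$ caches $Z_k$, which is an arbitrary function of the library with at most $MB$ bits. Each user then requests a common file or a unique file of its own group. The server broadcasts a message $X$, from which every user must recover its file with the help of its cache. A scheme has load $R$ if $X$ has at most $RB$ bits for every demand. We denote by $R^\star(M)$ the infimum of the load over all $B$ and all schemes.

As in~\cite{Zhang}, several users may request the same file. The work in~\cite{BE} considers only \emph{distinct demands}, in which all requested files differ. We will say when these suffice for our results.

\begin{definition}[File-Wise Placement]
A placement is \emph{file-wise} if each cache is a concatenation of strings, each of which is a function of a single file. Every uncoded placement is file-wise.
\end{definition}

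\subsection{Two Existing Achievable Schemes}

Let $\Phi(t)$, $t\ge0$, be the piecewise linear function that equals $1/(t+1)$ at the integers. With $J$ users that each store a fraction $t/J$ of a library, the MAN scheme with memory sharing serves any demand with load at most~\cite{MAN}
\begin{equation}
 f_J(t)=\max\{(J+1)\Phi(t)-1,\;0\}.
\end{equation}
For integer $t\le J$, this equals $(J-t)/(t+1)$.

Scheme~1 of~\cite{WP} applies the MAN scheme to all files and all users. Scheme~2 applies it once to the common files and all users, and once to each group and its unique files. Their loads are at most
\begin{align}
 R_1(M)&=f_K(KM/N),\\
 R_2(M)&=\min\{f_K(\tc)+Gf_L(\tu):\ \tc,\tu\ge0,\ \Nc\tc+G\Nu\tu\le KM\}.
\end{align}

\subsection{A Genie-Aided Converse Bound}

Suppose that users $1,\dots,e$ request the files $W_1,\dots,W_e$. Since user $k$ decodes $W_k$,
\[
 H(X\mid Z_{[k-1]},W_{[k-1]})\ge H(W_k\mid Z_{[k]},W_{[k-1]})+H(X\mid Z_{[k]},W_{[k]}).
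\]
Summing over $k$ gives the bound of~\cite[Lemma~2]{YMA19}, here with its last term retained:
\begin{equation}\label{eq:genie}
 R\ge\sum_{k=1}^{e}H(W_k\mid Z_{[k]},W_{[k-1]})+H(X\mid Z_{[e]},W_{[e]}).
\end{equation}

\section{Main Results}\label{sec:main}

For $0\le\gamma\le1$ and $t\ge0$, define
\begin{equation}
 \Gamma(\gamma,t)=\max_{e\in[0:G]}\ \sum_{k=1}^{e}\Big(\gamma-\frac{kt}{K+1-k}\Big).
\end{equation}
Let $\Delta(\gamma,t)$ be the least $\Delta\ge0$ such that, for all positive integers $n,m$ with $n+m=L$,
\begin{equation}\label{eq:Delta}
 n(n+1)\Delta\ge m\Big[2n-\frac{2L(t-\gamma)}{L-1}+(m-1)\Big(\gamma-\frac1{L-1}\Big)\Big].
\end{equation}
In particular $\Gamma\ge0$, and $\Delta=0$ if $L=1$. The first result is the converse, which is proved in Section~\ref{sec:conv}.

\begin{theorem}\label{thm:conv}
Consider a scheme with memory $M$, load $R$ and arbitrary placement. There exist $\tc\ge0$, $0\le\tu\le L$ and $0\le\gamma\le\tu/L$, with $\Nc\tc+G\Nu\tu=KM$, such that
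\begin{align}
 R&\ge\Gamma(\gamma,\tc)+G\big(1-\gamma+\Delta(\gamma,\tu)\big),\label{eq:first}\\
 R&\ge\Gamma(1,\tc)+G\,\Delta(0,KM/N).\label{eq:second}
\end{align}
If $\Nu\ge L^2$, this also holds for schemes that serve only distinct demands.
\end{theorem}

Comparing these bounds with the two schemes gives our main result, which is proved in Section~\ref{sec:gap}.

\begin{theorem}\label{thm:gap}
For all $G\ge2$, $L\ge1$, $\Nc\ge K$, $\Nu\ge L$ and $M\ge0$,
\begin{equation}
 R^\star(M)\le\min\{R_1(M),R_2(M)\}\le\tfrac94\,R^\star(M).
\end{equation}
If $\Nu\ge L^2$, this also holds when $R^\star$ is defined with distinct demands only.
\end{theorem}

The same method extends the factor of $2$ of~\cite{BE} from uncoded to file-wise placement.

\begin{theorem}\label{thm:fw}
Every scheme with file-wise placement has load at least $R_2(M)/2$, even if it serves only distinct demands.
\end{theorem}

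\begin{remark}
For unrestricted placement, the work in~\cite{Zhang} proved a gap of $8$ for Scheme~1 when $N/K\le M\le N/(2G)$. For Scheme~2 it proved a gap of $8+8L$ when $(\Nc+\Nu)/L\le M\le N/(2G)$. Theorem~\ref{thm:gap} covers every $M$ and treats all parameters as integers, without a continuous approximation. It does not lower the constant of~\cite{BE} for uncoded placement, and we do not claim that $9/4$ is the best possible constant.
\end{remark}

\section{Converse Bound Proof}\label{sec:conv}

Fix a scheme with memory $M$ and load $R$. The model is invariant under permuting the users of a group, the common files, the unique files of a group, and the groups together with their files. Following~\cite{Tian}, take files made of one part for each such relabeling, and run the relabeled scheme on that part. This preserves $M$, $R$ and the file-wise property. We may thus assume that joint entropies of caches and files are invariant under relabeling.

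We will use the following form of Han's inequality. If $H(Y_{\mathcal S}\mid C)$ depends only on $|\mathcal S|$ for $\mathcal S\subseteq[G]$, then it is concave in $|\mathcal S|$, and hence at least $\frac{|\mathcal S|}{G}H(Y_{[G]}\mid C)$.

Partition the users into $L$ \emph{teams}, each with one user from every group. A \emph{bundle} is a list of $G$ different files whose $g$-th file may be requested by group $g$. A team can request a bundle. We write $h=H/G$, so that a bundle has $h$-entropy $1$.

Let $\cA=A_{[\Nc]}$ be the common files, and let the bundle $U_i$ consist of the $i$-th unique file of every group. Let $Z=Z_{[G]}$ be the caches of a team, and define
\begin{equation}
 p=\frac{h(Z\mid\cA)}{\Nu},\qquad \gamma=1-h(U_1\mid Z,\cA),\qquad \tu=Lp,\qquad \tc=\frac{K(M-\Nu p)}{\Nc}.
\end{equation}
By symmetry these numbers are the same for all teams. Clearly $p\le1$ and $\Nu p\le M$, and $\Nc\tc+G\Nu\tu=KM$. Since the files are independent, $I(Z;U_i\mid\cA,U_{[i-1]})\ge I(Z;U_i\mid\cA)=G\gamma$. Therefore
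\begin{equation}\label{eq:drop}
 h(Z\mid\cA,U_{[i]})\le\Nu p-i\gamma .
\end{equation}
Taking $i=\Nu$ shows that $\gamma\le p$.

\subsection{Lower Bounding the Part Decoded by a Team}

For $k\le G$, Han's inequality gives $H(Z_{[k]}\mid\cA)\ge k\Nu p$, and so $I(Z_{[k]};\cA)\le k\Nc\tc/K$. By independence and symmetry, $I(Z_{[k]};A_i\mid A_{[i-1]})\ge I(Z_{[k]};A_k\mid A_{[k-1]})$ for all $i\ge k$. Using $\Nc\ge K$, we obtain
\begin{equation}\label{eq:common}
 H(A_k\mid Z_{[k]},A_{[k-1]})\ge1-\frac{k\Nc\tc}{K(\Nc+1-k)}\ge1-\frac{k\tc}{K+1-k}.
\end{equation}
We consider two requests of the team. The bounds below hold whatever the other teams request.

For the \emph{mixed request}, let $e$ attain the maximum in $\Gamma(\gamma,\tc)$. Each user $k\le e$ requests $A_k$, and the other $G-e$ users request their files in $U_1$. By Han's inequality, these $G-e$ files have entropy at least $(G-e)(1-\gamma)$ given $(Z,\cA)$. They are decoded from $(X,Z)$, so the last term of~\eqref{eq:genie} is at least $(G-e)(1-\gamma)+H(X\mid Z,\cA,U_1)$. Together with~\eqref{eq:common}, this gives
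\begin{equation}\label{eq:mixed}
 R\ge\Gamma(\gamma,\tc)+G(1-\gamma)+G\,h(X\mid Z,\cA,U_1).
\end{equation}

For the \emph{common request}, each user $k\le G$ requests $A_k$. Then~\eqref{eq:genie} and~\eqref{eq:common}, with $e$ attaining $\Gamma(1,\tc)$, give
\begin{equation}\label{eq:allcommon}
 R\ge\Gamma(1,\tc)+G\,h(X\mid Z,A_{[G]}).
\end{equation}

\subsection{Lower Bounding the Remaining Part}

Let $V_1,\dots,V_F$ be disjoint bundles, and let $\cC$ be the set of all other files. Given $\delta\ge0$, call a request of a team \emph{idle} if it guarantees $h(X\mid Z,\cC)\le\delta$, whatever the other teams request.

\begin{lemma}\label{lem:window}
Suppose that every team has an idle request and satisfies $h(Z\mid\cC,V_{[f]})\le\eta-fb$ for all $f\in[0:F]$, for some $\eta,b\ge0$. If $n,m\ge1$, $n+m=L$ and $m\le F$, then
\begin{equation}\label{eq:window}
 n(n+1)\delta\ge m\Big[2n-\frac{2L\eta}{F}+(m-1)\Big(b-\frac1F\Big)\Big].
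\end{equation}
If $F=m$, the term $1/F$ may be omitted.
\end{lemma}

\begin{proof}
Index the teams by $l\in[1-m:n]$, and let $Z^l$ be the caches of team $l$. Fix $u\in[0:m-1]$, and define the offsets $o_l=\lfloor(lF+u)/m\rfloor$. Consider broadcasts $X_1,\dots,X_{o_n}$ for the following demands. In $X_j$, team $l$ requests $V_{j-o_l}$ if $j-o_l\in[F]$, and it is idle otherwise.

Let $a(j,f)=h(V_f\mid X_{[j]},V_{[f-1]},\cC)$. This quantity lies in $[0,1]$ and is nonincreasing in $j$. By the chain rule,
\begin{equation}\label{eq:row}
 \sum_{f=1}^Fa(j,f)\ge F-h(X_{[j]}\mid\cC).
\end{equation}
Let $D_l$ be the sum of $a(f+o_l,f)$ over all $f\in[F]$ with $1\le f+o_l\le o_n$.

\emph{Upper bound on $D_l$.} Put $Y_f=(X_{[f+o_l]},V_{[f]},\cC)$. Team $l$ decodes $V_f$ from $X_{f+o_l}$, so
\begin{align*}
 a(f+o_l,f)&=h(Z^l\mid X_{[f+o_l]},V_{[f-1]},\cC)-h(Z^l\mid Y_f)\\
 &\le h(Z^l\mid Y_{f-1})-h(Z^l\mid Y_f).
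\end{align*}
The sum over $f$ telescopes. For $l\le0$ it gives
\begin{equation}\label{eq:neg}
 D_l\le h(Z^l\mid V_{[-o_l]},\cC)\le\eta+o_lb .
\end{equation}
For $l\ge1$, the team is idle in the first $o_l$ broadcasts, and hence
\begin{align}
 D_l\le h(Z^l\mid X_{[o_l]},\cC)&=h(Z^l\mid\cC)+h(X_{[o_l]}\mid Z^l,\cC)-h(X_{[o_l]}\mid\cC)\notag\\
 &\le\eta+o_l\delta-h(X_{[o_l]}\mid\cC).\label{eq:pos}
\end{align}

\emph{Lower bound on $\sum_lD_l$.} To each $(f,i)\in[F]\times[n]$, assign the team $l=i-\lceil fm/F\rceil$. Different pairs $(f,i)$ give different pairs $(f,l)$. Since $0<fm+lF\le iF$, we have $0\le f+o_l\le o_i$.

If $f+o_l\ge1$, then $D_l$ contains the term $a(f+o_l,f)\ge a(o_i,f)$. If $f+o_l=0$, then $l<0$, $o_l<lF/m$, and $f$ is determined by $l$. The latter case thus occurs for at most $E$ pairs, where $E$ is the number of $l\in[1-m:-1]$ with $o_l<lF/m$. By~\eqref{eq:row},
\[
 \sum_lD_l\ge nF-E-\sum_{i=1}^nh(X_{[o_i]}\mid\cC).
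\]
When we combine this with~\eqref{eq:neg} and~\eqref{eq:pos}, the broadcast entropies cancel:
\begin{equation}\label{eq:cancel}
 nF-E\le L\eta+\delta\sum_{l\ge1}o_l+b\sum_{l\le0}o_l .
\end{equation}

\emph{Averaging.} Now choose $u$ uniformly at random. The mean of $o_l$ is $lF/m$, so the two sums in~\eqref{eq:cancel} have means $n(n+1)F/(2m)$ and $-(m-1)F/2$.

The event $o_l<lF/m$ is impossible if $lF/m$ is an integer. Otherwise its probability is one minus the fractional part of $lF/m$. The probabilities for $l$ and $-m-l$ therefore add up to at most $1$, and the mean of $E$ is at most $(m-1)/2$. If $F=m$, then $E=0$. Averaging~\eqref{eq:cancel} and multiplying by $2m/F$ gives the claim.
\end{proof}

\subsection{Lower Bounding $R$}

If $L=1$, then~\eqref{eq:mixed} and~\eqref{eq:allcommon} already prove Theorem~\ref{thm:conv}. Let $L\ge2$.

To prove~\eqref{eq:first}, take $U_2,\dots,U_{\Nu}$ as the bundles, so that $F=\Nu-1\ge L-1$. By~\eqref{eq:mixed}, the mixed request is idle for $\delta=(R-\Gamma(\gamma,\tc))/G-(1-\gamma)\ge0$. By~\eqref{eq:drop}, we may take $b=\gamma$ and $\eta=\Nu p-\gamma$. Then
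\[
 \frac\eta F=p+\frac{p-\gamma}{F}\le\frac{\tu-\gamma}{L-1}.
\]
Lemma~\ref{lem:window} now gives $\delta\ge\Delta(\gamma,\tu)$, which is~\eqref{eq:first}.

To prove~\eqref{eq:second}, set $A_{[G]}$ aside. Use all the $U_i$ as bundles, and form as many further bundles as possible from the other common files. Then $F=\lfloor N/G\rfloor-1\ge2L-1$. By~\eqref{eq:allcommon}, the common request is idle for $\delta=(R-\Gamma(1,\tc))/G\ge0$. Take $b=0$ and $\eta=M$. With $t=KM/N$,
\[
 \frac\eta F\le\frac tL\cdot\frac{F+2}{F}\le\frac tL\cdot\frac{2L+1}{2L-1}\le\frac t{L-1}.
\]
Lemma~\ref{lem:window} gives $\delta\ge\Delta(0,t)$, which is~\eqref{eq:second}.

Finally, let $\Nu\ge L^2$. The offsets are strictly increasing because $F\ge m$, so only idle requests can coincide. To avoid this, give each team its own $G$ common files and its own unique bundle for its idle requests. Bounds~\eqref{eq:mixed} and~\eqref{eq:allcommon} hold for these files by symmetry.

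In the first argument we now have $F=\Nu-L\ge L(L-1)$ and $\eta=\Nu p-L\gamma$, so $\eta/F\le(\tu-\gamma)/(L-1)$ as before. In the second we set aside $K$ common files. Then $F=\lfloor N/G\rfloor-L\ge L^2$, and $\eta/F\le\frac tL\big(1+\frac{L+1}{F}\big)\le\frac{t}{L-1}$. This proves Theorem~\ref{thm:conv}. \qed

\subsection{File-Wise Placement}

For a symmetrized file-wise placement, let each user devote memory $\Nc\tc/K$ to common files and $\Nu\tu/L$ to unique files. Put $p=\tu/L$. The strings that a team stores about one unique bundle have $h$-entropy at most $p$. Hence a team that requests any unique bundle in $\cC$ is idle for $\delta=R/G-(1-p)\ge0$.

Suppose that $\tu\le L$, choose $n\in[L]$ with $n-1\le\tu\le n$, and let $m=L-n$. We will use the identity
\begin{equation}\label{eq:identity}
 1-p+\frac{m[2(n-\tu)+(m-1)p]}{n(n+1)}=\frac{(L+1)(2n-\tu)}{n(n+1)}-1=f_L(\tu).
\end{equation}
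Apply Lemma~\ref{lem:window} with $F=m$ unique bundles, $\eta=mp$ and $b=p$, or use $\delta\ge0$ if $m=0$. By~\eqref{eq:identity}, we get $R\ge Gf_L(\tu)$. This bound is trivial if $\tu>L$. Each broadcast has $n$ idle teams, and $\cC$ contains at least $n$ unique bundles, so the demands can be chosen distinct.

The same argument, with $K$ single users as teams and single common files as bundles, gives $R\ge f_K(\tc)$. Adding the two bounds yields $2R\ge R_2(M)$, which proves Theorem~\ref{thm:fw}. \qed

\section{Order Optimality Proof}\label{sec:gap}

For $t\ge0$, we use the notation
\[
 T=t+1,\quad n=\max\{1,\lceil t\rceil\},\quad\theta=n-t,\quad\Phi=\Phi(t),\quad\kappa=1-\Phi .
\]
Direct calculation gives
\begin{equation}\label{eq:Phi}
 \Phi=\frac{n+\theta}{n(n+1)}=\frac{1+\epsilon}{T},\qquad\epsilon=\frac{\theta(1-\theta)}{n(n+1)},\qquad\kappa\le t\Phi\le\frac n{n+1}.
\end{equation}
Here $\epsilon\le1/8$, and $\epsilon\le1/24$ if $t\ge1$. For $t\le L$, let $p=t/L$ and $\varphi=(L-t)/T$. Then
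\begin{equation}\label{eq:fL}
 f_L(t)=L\Phi-\kappa,\qquad f_K(t)=K\Phi-\kappa,\qquad\kappa(1-p)\le pf_L(t)\le1-p .
\end{equation}

\subsection{Lower Bounding $\Gamma$ and $\Delta$}

\begin{lemma}\label{lem:Gamma}
If $0\le\gamma\le\min\{1,t\}$ and $0<z\le\min\{G+1,(K+1)\Phi\}$, then $\Gamma(\gamma,t)\ge\gamma(\gamma z-1)/2$.
\end{lemma}

\begin{proof}
We may assume that $s=\gamma z>1$, which implies $t<K$. Let $e=\lceil s\rceil-1\in[G]$. It suffices to show that
\begin{equation}\label{eq:sum}
 \sum_{k=1}^e\frac{kt}{K+1-k}\le\frac{e(e+1)}{2z},
\end{equation}
because then $2z\Gamma\ge2es-e(e+1)=s(s-1)+(s-e)(e+1-s)\ge s(s-1)$.

If $e=1$, then~\eqref{eq:sum} holds since $zt\le(K+1)t\Phi\le K$. If $t\le1$, then $k\le zt$ and $zt+k\le2(K+1)t\Phi\le K+1$, so~\eqref{eq:sum} holds term by term.

Now let $t>1$ and $e\ge2$. With weights proportional to $k$, the mean of $k\in[e]$ is $\frac13+\frac23e$. By convexity, the left side of~\eqref{eq:sum} is at most
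\[
 \frac{e(e+1)t}{6}\Big(\frac1K+\frac2{K+1-e}\Big).
\]
From $2\le e\le(K+1)\Phi$, we get $K\ge(K+1)(1-\Phi/2)$ and $K+1-e\ge(K+1)(1-\Phi)$. It thus remains to check that
\[
 \frac{t}{1/\Phi-1/2}+\frac{2t}{1/\Phi-1}\le3 .
\]
Since $9\theta(1-\theta)\le2+\theta\le n+\theta$, we have $9\epsilon\le\Phi$, that is, $1/\Phi\ge t+8/9$. The left side is then at most $\frac{t}{t+7/18}+\frac{2t}{t-1/9}$, which is at most $3$ for $t\ge7/9$.
\end{proof}

\begin{lemma}\label{lem:Delta}
If $L\ge2$, $0\le t\le L-2$ and $0\le\gamma\le1$, then
\begin{equation}\label{eq:smooth}
 \Delta(\gamma,t)\ge\frac L{2T}-1+\frac t{2(L-1)}+\frac{\varphi^2\gamma}4 .
\end{equation}
For $\gamma=0$, this holds for all $t\le L-1$.
\end{lemma}

\begin{proof}
With $d=L-T$, the first three terms on the right add up to $\frac{d(d-1)}{2T(L-1)}$. This is nonpositive for $0\le d\le1$, so it suffices to consider $d\ge1$.

Let $Q(x)$ be the left side minus the right side of~\eqref{eq:Delta}, with $(n,m)$ replaced by $(x,L-x)$. It is a quadratic with leading coefficient $q=\Delta+2-\gamma+\frac1{L-1}>0$, and it is nonnegative at $x=1,\dots,L$. Hence $Q(x)+q/4\ge0$ for all real $x\in[1,L]$. For $x=\lambda-\frac12$ and $\nu=L+1-\lambda$, this reads
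\begin{equation}\label{eq:real}
 \lambda^2\Delta\ge\gamma\Big[(\nu-1)^2+\frac{(2\nu-1)L}{L-1}\Big]+\frac{C}{L-1},
\end{equation}
where $C=(2\nu-1)\big[(L-1)(\lambda-T)-t\big]+(\nu-1)(\lambda-1)$.

Put $r=T/(L+1)$, and choose $\lambda=2T/(1+r)$, so that $\nu=(d+1)/(1+r)$. This choice is allowed, since $\lambda\ge3/2$ and $\nu\ge1$. The coefficient of $\gamma$ in~\eqref{eq:real} is at least $\nu^2=\lambda^2\varphi^2/4$. Substitution gives $C=2T\nu(\nu-1)+\nu-r\nu(3\nu-1)$. Using $T(1-r)=r(d+1)$, we find
\[
 C-\frac{\lambda^2d(d-1)}{2T}=d+1+\frac{T[(d+1)(1+r)-4]}{(1+r)^2}\ge(d+1)\Big(1-\frac{2r}{(1+r)^2}\Big)>0,
\]
where the first inequality uses $(d+1)(1+r)-4\ge-2(1-r)$. Dividing~\eqref{eq:real} by $\lambda^2$ gives~\eqref{eq:smooth}.
\end{proof}

Now fix a scheme with load $R$, and let $\tc,\tu,\gamma$ be as in Theorem~\ref{thm:conv}. We must show that $R\ge\frac49\min\{R_1,R_2\}$. Note that $KM/N$ is a weighted average of $\tc$ and $\tu$.

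\subsection{The Case $\tc\ge\tu$}

Take $t=\tu$ and $m=L-n$, and write $f_L=f_L(t)$. We have $R_1\le f_K(t)=Gf_L+(G-1)\kappa$ and $R_2\le Gf_L+f_K(\tc)$. Therefore
\begin{equation}\label{eq:target}
 \min\{R_1,R_2\}\le Gf_L+\rho,\qquad\rho=\min\{f_K(\tc),(G-1)\kappa\}.
\end{equation}
Let $S=1-\gamma+\Delta(\gamma,t)$, so that~\eqref{eq:first} reads $R\ge\Gamma(\gamma,\tc)+GS$. For $t\le L-2$, Lemma~\ref{lem:Delta} gives
\begin{equation}\label{eq:S}
 S\ge\frac L{2T}+\frac t{2(L-1)}-\gamma\Big(1-\frac{\varphi^2}4\Big).
\end{equation}
Recall that $\gamma\le p$, and that $L/(2T)\ge\frac49L\Phi$ because $\epsilon\le1/8$. If $t\le L-2$ and $\varphi\ge\sqrt2$, the subtracted term is at most $p/2$, and so $S\ge\frac49L\Phi$.

\emph{Step 1: the range $t\le1$ with $L\ge2$.} If $L=2$, then $S\ge1-p=\Phi$. If $L=3$, then $\varphi\ge1$, and~\eqref{eq:S} gives $S\ge L/(2T)$. If $L\ge4$, then $\varphi\ge3/2$. In each case $S\ge\frac49L\Phi$, so $R\ge\frac49K\Phi\ge\frac49R_1$.

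From now on, $t>1$ or $L=1$. Steps 2 and 3 prove that
\begin{equation}\label{eq:key}
 \Psi\coloneqq S+\frac{\kappa\gamma^2}2\ge\frac49L\Phi .
\end{equation}

\emph{Step 2: the range $n\le2m-2$.} Here $n,m\ge2$, so~\eqref{eq:S} applies and we may assume that $\varphi<\sqrt2$. Then $\kappa p+\varphi^2/4\le\frac1{1+\varphi}+\frac{\varphi^2}4\le1$. The lower bound on $\Psi$ given by~\eqref{eq:S} is therefore smallest at $\gamma=p$. Using $\frac L{L-1}+\kappa p\ge1+p$ and $1-p=\varphi T/L$, we get
\begin{align}
 \frac2p\Big(\Psi-\frac49L\Phi\Big)&\ge\frac{\varphi(1-8\epsilon)}{9p(1-p)}+\frac{\varphi^2}2-(1-p)\notag\\
 &\ge\varphi\Big[\frac49(1-8\epsilon)+g(T)\Big],\label{eq:bracket}
\end{align}
where $g(T)=\frac\varphi2-\frac TL=\frac{L+1}{2T}-\frac12-\frac TL$. Since $n+1\le2m-1$ and $m\ge2$,
\[
 g(n+1)=\frac m{2(n+1)}-\frac{n+1}{n+m}\ge\frac m{2(2m-1)}-\frac{2m-1}{3m-2}\ge-\frac5{12}.
\]
Moreover, $-g'(T)\ge\frac L{2T^2}+\frac1L\ge\frac{\sqrt2}{T}$, so $g(T)\ge-\frac5{12}+\frac{7\theta}{5(n+1)}$. Also $\frac{32}9\epsilon\le\frac{9\theta(1-\theta)}{5(n+1)}$. The bracket in~\eqref{eq:bracket} is thus at least
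\[
 \frac1{36}+\frac{9\theta^2-2\theta}{5(n+1)}\ge\frac1{36}-\frac1{135}>0 .
\]

\emph{Step 3: the range $n\ge2m-1$.} Put $y=p-\gamma\ge0$. Inequality~\eqref{eq:Delta} for the present $n$, together with~\eqref{eq:identity}, gives $S\ge f_L-\ell+(1-\omega)y$, where
\[
 \ell=\frac{m(m-1)}{n(n+1)(L-1)},\qquad\omega=\frac{m}{n(n+1)}\Big(m+1+\frac2{L-1}\Big).
\]
For $m=0$, we use $\Delta\ge0$ instead and set $\ell=\omega=0$. Hence
\begin{equation}\label{eq:Psi}
 \Psi\ge f_L+\frac{\kappa p^2}2-\Lambda,\qquad\Lambda=\ell+(\omega+\kappa p-1)y-\frac{\kappa y^2}2 .
\end{equation}
We claim that $\Lambda\le\frac{1-p}4f_L$. We have $f_L\ge\frac m{n+1}$, $1-p\ge\frac mL$ and $\kappa p\le\frac{n^2}{(n+1)L}$. The claim is clear for $m=0$, so let $m\ge1$, which forces $n\ge2$.

Suppose that $(m,n)\ne(2,3)$. Then $mL\le n^2$ and $m\big(1+\frac2{L-1}\big)\le n$, as one checks separately for $n\ge2m$ and for $n=2m-1$ with $m\ge3$. It follows that
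\[
 \omega\le\frac{mn+L}{(n+1)L}\le1-\kappa p,
\]
and so $\Lambda\le\ell$. If $m=1$, then $\ell=0$. If $m\ge2$, then $n\ge4$ and $\ell\le\frac m{n+1}\cdot\frac m{4L}$. In both cases the claim follows.

Suppose that $(m,n)=(2,3)$. Then $\ell=\frac1{24}$, $\omega+\kappa p-1\le\frac1{30}$ and $\kappa\ge\frac23$. Thus $\Lambda\le\frac1{24}+\frac1{1200}<\frac1{20}\le\frac{1-p}4f_L$, and the claim holds again.

Inequality~\eqref{eq:key} is trivial for $p=0$. For $p>0$, the claim,~\eqref{eq:Psi} and~\eqref{eq:fL} give
\[
 \Psi-\frac49L\Phi\ge\Big(\frac59-\frac{1-p}4\Big)f_L-\kappa\Big(\frac49-\frac{p^2}2\Big)\ge\frac{\kappa}{36p}\big(18p^3-9p^2-18p+11\big).
\]
The cubic equals $18p(p-\frac34)^2+18(p-\frac{25}{32})^2+\frac7{512}$, which is positive. This proves~\eqref{eq:key}.

\emph{Step 4: combining the bounds.} Let $Y=S-\frac49f_L$ and $\chi=\gamma(1-\gamma)/2$. Inequality~\eqref{eq:key} says that $Y\ge\kappa(\frac49-\frac{\gamma^2}2)$. We also claim that $Y\ge\chi$.

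If $L=1$ or $p\ge2/3$, then $S-\chi\ge(1-p)(1-p/2)\ge\frac49f_L$. Here we use $f_L=1-p$ in the first case and $f_L\le(1-p)/p$ in the second. Otherwise $\kappa\ge1/2$ and $\gamma\le2/3$, so
\[
 Y\ge\frac29-\frac{\gamma^2}4=\chi+\frac{(1-\gamma)^2}4-\frac1{36}\ge\chi .
\]

Lemma~\ref{lem:Gamma} with $z=1+\rho$ gives $\Gamma(\gamma,\tc)\ge\frac{\gamma^2}2\rho-\chi$; for $\rho=0$ this is trivial. Consequently,
\[
 R-\frac49(Gf_L+\rho)\ge(Y-\chi)+\Big[(G-1)Y-\Big(\frac49-\frac{\gamma^2}2\Big)\rho\Big].
\]
The bracket is nonnegative because $Y\ge\max\{0,\kappa(\frac49-\frac{\gamma^2}2)\}$ and $0\le\rho\le(G-1)\kappa$. By~\eqref{eq:target}, this settles the case $\tc\ge\tu$.

\subsection{The Case $\tc<\tu$}

Take $t=KM/N$, so that $\tc\le t<L$ and $R_1=f_K(t)$. Since $\Gamma$ is nonincreasing in its second argument,~\eqref{eq:second} gives $R\ge\Gamma(1,t)+G\Delta(0,t)$. There are three ranges.

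If $L\ge2$ and $t\ge L-1$, then $z=(K+1)\Phi\le G+1$. Lemma~\ref{lem:Gamma} with $\gamma=1$ gives $R\ge f_K(t)/2$.

If $L=1$, then $t<1$. Choosing $e=\lfloor(K+1)/2\rfloor$ gives $\Gamma(1,t)\ge e-te(e+1)/(K+1)$. This expression is at least $K/2$ at $t=0$ and at least $(K-1)/4$ at $t=1$. Since $f_K$ is linear on $[0,1]$, we again get $R\ge f_K(t)/2$.

Finally, let $t<L-1$, and put $c=(L-2)/(L-1)^2\le\min\{1/4,1/L\}$. Choosing $e=G$ gives
\[
 \Gamma(1,t)\ge G-\frac{G(G+1)t}{2(G(L-1)+1)}\ge G-\frac{Gt}{2(L-1)}-\frac{ct}2 .
\]
By Lemma~\ref{lem:Delta}, we have $R\ge\frac K{2T}-\frac{ct}2$. Therefore
\[
 R-\frac49f_K(t)\ge\frac{K(1-8\epsilon)}{18T}+\frac49\kappa-\frac{ct}2 .
\]
For $t\le1$, the right side is at least $\frac{2t}9-\frac t8\ge0$. For $t\ge1$, we use $K\ge2T$, $\epsilon\le\frac1{24}$, $\kappa\ge\frac tT-\frac1{48}$ and $c\le\frac1T$. The right side is then at least $\frac2{27}-\frac1{108}-\frac1{18}>0$.

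Every scheme thus has $R\ge\frac49\min\{R_1,R_2\}$. Taking the infimum over schemes proves Theorem~\ref{thm:gap}. \qed

\section{Conclusion}\label{sec:end}

For the heterogeneous profile model of~\cite{WP}, with $\Nc\ge K$ and $\Nu\ge K/G$, we determined the optimal worst-case load within a factor of $9/4$ for every cache size and without restricting the placement. Coded placement can therefore save at most this factor over two simple uncoded schemes. Under file-wise placement, the factor of $2$ of~\cite{BE} continues to hold. It remains open whether a factor of $2$ holds for all placements, and whether distinct demands suffice for Theorem~\ref{thm:gap} when $\Nu<(K/G)^2$.

\begin{thebibliography}{12}
\bibitem{MAN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
\bibitem{WTP} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.
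\bibitem{YMA18} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
\bibitem{YMA19} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.
\bibitem{CW} C.-H. Chang and C.-C. Wang, ``Coded caching with heterogeneous file demand sets: The insufficiency of selfish coded caching,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{BEselfish} F.~Brunero and P.~Elia, ``Unselfish coded caching can yield unbounded gains over symmetrically selfish caching,'' arXiv:2109.04807, 2021.
\bibitem{Loc} K.~Wan, M.~Cheng, M.~Kobayashi, and G.~Caire, ``On the optimal memory-load tradeoff of coded caching for location-based content,'' arXiv:2109.06016, 2021.
\bibitem{WP} S.~Wang and B.~Peleato, ``Coded caching with heterogeneous user profiles,'' in \emph{Proc. IEEE ISIT}, 2019.
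\bibitem{Zhang} C.~Zhang, S.~Wang, V.~Aggarwal, and B.~Peleato, ``Coded caching with heterogeneous user profiles,'' arXiv:2201.10646, 2022.
\bibitem{BE} F.~Brunero and P.~Elia, ``On the optimality of coded caching with heterogeneous user profiles,'' in \emph{Proc. IEEE ITW}, 2022, arXiv:2210.06066.
\bibitem{WBW} C.-Y. Wang, S.~Saeedi Bidokhti, and M.~Wigger, ``Improved converses and gap results for coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.
\bibitem{Tian} C.~Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' \emph{Entropy}, vol.~20, no.~8, 2018.
\end{thebibliography}

\end{document}
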